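# A square-root law for solution quality in stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a sampled stochastic program is biased, and this bias limits how well replication procedures can assess a solution. We show that the same bias determines, in the worst case, how many scenarios a good solution requires. Suppose that cost differences are jointly normal and that the bias with $n$ scenarios is at most $b$. For $\alpha\le0.1$ and $\tau\le4b$, we find the exact number of scenarios needed to obtain an optimality gap below $\tau$ with probability $1-\alpha$ on all such programs. Sample average approximation attains this number, and no method does better. It does not depend on the feasible set, and it is asymptotic to $2\pi z_\alpha^2n(b/\tau)^2$ as $\tau/b\to0$, where $z_\alpha$ is the upper normal quantile. Under the same normality assumption we give two procedures that do not require $b$. The first turns $k$ small replications into a sample size with the same guarantee. The second certifies a solution on the sample that produced it. As $k\to\infty$, its expected width is at most $(\sqrt{2\pi}z_\alpha+o(1))/\sqrt k$ times that of the multiple replications procedure. For non-normal errors we bound the loss of coverage of both procedures. For a finite feasible set $X$ with bounded standardized cost differences, the loss vanishes when $\log|X|=o(\sqrt n)$, and this rate cannot be improved.

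## 1. Introduction

A stochastic program asks for

$$z^*=\min_{x\in X}Ef(x,\tilde\xi),\tag{SP}$$

where $x$ is a decision and $\tilde\xi$ is a random vector. We keep the standing assumptions of Bayraksan and Morton [2]:

(A1) $f(\cdot,\tilde\xi)$ is continuous on $X$ with probability one;

(A2) $E\sup_{x\in X}f^2(x,\tilde\xi)<\infty$;

(A3) $X\subset\mathbb R^d$ is nonempty and compact.

No convexity is assumed, and $X$ may be finite. Given independent and identically distributed (i.i.d.) scenarios $\tilde\xi^1,\dots,\tilde\xi^n$, the sampled problem is

$$z_n^*=\min_{x\in X}\bar f_n(x),\qquad \bar f_n(x)=\frac1n\sum_{i=1}^nf(x,\tilde\xi^i),\tag{SP$_n$}$$

with an optimal solution $x_n^*$. The optimality gap of $x$ is $\mu_x=Ef(x,\tilde\xi)-z^*$. The bias of the sampled problem is $b_n=z^*-Ez_n^*\ge0$.

A user who plans to solve (SP$_N$) has two questions. How large should $N$ be, and how good is the resulting solution? The usual answers to the first involve the dimension and constants that are rarely known. The second is answered by solving further problems of size $n$ on new data. The expected width of the resulting interval is at least $b_n$, however many are solved.

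We show that $b_n$ answers both questions. The exact results hold under the following assumption, in which $x^*$ is a fixed optimal solution of (SP):

(A4) $\{f(x,\tilde\xi)-f(x^*,\tilde\xi):x\in X\}$ is a Gaussian process.

Its mean and covariance are arbitrary and unknown. Throughout, $0<\alpha\le0.1$.

- Under (A4), and for $\tau\le4b$, Theorem 1 gives the exact minimax sample size for reaching a gap below $\tau$ on the class of programs with $b_n\le b$. The hardest program in the class has only two decisions. It is essentially the example used in [2] to show how single replication can fail.
- Under (A4), Theorem 2 shows that $N>c^2n(1+\bar G/\tau)^2$ scenarios suffice. Here $\bar G$ is the ordinary gap estimate from $k$ replications of size $n$, and $c$ depends only on $k$ and $\alpha$. Five replications are enough for 90% confidence, and $c$ can be taken to tend to the best possible value $\sqrt{2\pi}z_\alpha$ as $k\to\infty$.
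- Under (A4), and for $k$ large enough in terms of $\alpha$, Theorem 3 bounds the gap of $x_N^*$ using only the $N=kn$ scenarios that produced it. The expected bound is $O(b_n/\sqrt k)$.
- Theorem 4 removes (A4) from both procedures when $X$ is finite or can be approximated uniformly by a finite set. The price is an error term that depends on the logarithm of that set's size and on the tails of the standardized cost differences.

Section 2 fixes notation and reviews earlier work. Section 3 proves the square-root law, and Section 4 develops the procedures. Section 5 treats non-normal errors. Section 6 discusses the error terms and the use of the procedures, and Section 7 concludes.

## 2. Multiple replications and the bias

Let $\nu,\nu_1,\nu_2,\dots$ be independent standard normal variables with distribution function $\Phi$. Put $\bar\Phi=1-\Phi$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $y_+=\max\{y,0\}$. Define

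$$g(x,\xi)=\mu_x-f(x,\xi)+f(x^*,\xi),\qquad W_n(x)=\frac1n\sum_{i=1}^ng(x,\tilde\xi^i),\qquad F(w)=\max_{x\in X}\,[w(x)-\mu_x].$$

The error process $W_n$ has mean zero. It takes values in the space $\mathcal C$ of continuous functions on $X$ that vanish at $x^*$. On $\mathcal C$ the function $F$ is continuous, convex and nonnegative. Since $F(W_n)=\bar f_n(x^*)-z_n^*$, we have

$$b_n=EF(W_n),\qquad G_n(x):=\bar f_n(x)-z_n^*=F(W_n)-W_n(x)+\mu_x.\tag{1}$$

Also, $\bar f_N(x_N^*)\le\bar f_N(x^*)$ gives

$$\mu_{x_N^*}\le W_N(x_N^*).\tag{2}$$

The multiple replications procedure (MRP) of Mak, Morton and Wood [20] starts from a candidate $\hat x$ chosen in advance. It computes $G_n(\hat x)$ on $k$ independent batches and adds a Student $t$ margin to their average $\bar G$. By (1), $E\bar G=b_n+\mu_{\hat x}$. The inequality $b_n\ge0$ behind this procedure also appears in [21].

Bayraksan and Morton [2] reduce the number of replications to one or two. They prove asymptotic validity for each fixed program and show that coverage can still be poor when sampled solutions coincide with the candidate. Later approaches use empirical likelihood [9] or bagging [16, 23], and the sequential rules of [3, 4] have asymptotic guarantees. The finite-sample results of [11, 13] require bounds on the size of $X$ and on the noise. Choosing a sample size from a pilot goes back to Stein [25]. In ranking and selection it is combined with a least favorable configuration [5, 22], but the alternatives are enumerated and the constants depend on their number.

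The closest mathematical precedent is localization in learning theory [1, 14]. We borrow its device of rescaling each decision's error by its gap, and $EF(W_n)$ is an analogue of the offset complexity of [19]. The data-dependent bounds in [1, 14] use known bounds on the loss and require additional randomized optimization problems. Zrnic and Fithian [27] build gap-dependent simultaneous regions for finitely many alternatives from a known tail bound. Takatsu and Kuchibhotla [26] obtain confidence sets for optimal solutions by sample splitting. We know of no earlier exact sample size in terms of the bias, nor of procedures with the sharp constants below.

## 3. The square-root law

We use two classical inequalities for a centered Gaussian element $Z$ of a separable Banach space; see also [6, Chapter 4]. All sets below are closed and convex, with positive probability.

*Ehrhard's inequality* [10]. If $0<\lambda<1$ and $A\supseteq\lambda A_0+(1-\lambda)A_1$, then

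$$\Phi^{-1}(P(Z\in A))\ge\lambda\Phi^{-1}(P(Z\in A_0))+(1-\lambda)\Phi^{-1}(P(Z\in A_1)).$$

*The Landau–Shepp inequality* [17]. If $u>0$, $q\ge1$ and $P(Z\in A)\ge\Phi(u)$, then $P(Z\in qA)\ge\Phi(qu)$.

The next proposition collects their consequences. Part (i) is well known; compare [15]. The crossing argument in (iii) is of the kind used to compare moments of norms in [18]. For $r\ge0$ let

$$\Pi(r)=\bar\Phi\big(r/\sqrt{2\pi}\big)+\tfrac23(2-r)_+ .$$

This function is decreasing, convex and Lipschitz, and $r|\Pi'(r)|$ is bounded.

**Proposition 1.** *Let $Z$ be a centered Gaussian element of $\mathcal C$ and let $h:\mathcal C\to[0,\infty)$ be continuous and convex. Define $Q(y)=\inf\{t:P(h(Z)\le t)\ge\Phi(y)\}$.*

*(i) $Q$ is nonnegative, nondecreasing and convex, and $h(Z)$ has the distribution of $Q(\nu)$.*

*(ii) For $u>0$ and $q\ge1$, $P\big(h(Z/q)\le Q(u)\big)\ge\Phi(qu)$.*

*(iii) Suppose that $h$ is also positively homogeneous and $a=Eh(Z)>0$. Then $P(h(Z)>ra)\le\Pi(r)$ for $r\ge0$, and $E\psi(h(Z)/a)\le E\psi(\sqrt{2\pi}\,\nu_+)$ for every convex $\psi$.*

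*Proof.* The function $Q\circ\Phi^{-1}$ is the quantile function of $h(Z)$. Ehrhard's inequality, applied to the sublevel sets of $h$, shows that $Q$ is convex. The Landau–Shepp inequality, applied to $\{h\le Q(u)\}$, gives (ii).

For (iii), normalize so that $a=1$. By (ii) and homogeneity, $Q(y)/y$ is nonincreasing on $(0,\infty)$. Jensen's inequality and $Q\ge0$ give

$$Q(0)\le1,\qquad Q\big(\sqrt{2/\pi}\big)\le E[Q(\nu)\mid\nu>0]\le2.$$

For $r\ge2$ it follows that $Q(r/\sqrt{2\pi})\le r$, and so $P(h(Z)>r)\le\bar\Phi(r/\sqrt{2\pi})$. For $1\le r\le2$, convexity gives $Q((r-1)\sqrt{2/\pi})\le r$, and so

$$P(h(Z)>r)\le\bar\Phi\big((r-1)\sqrt{2/\pi}\big)\le\bar\Phi\big(r/\sqrt{2\pi}\big)+\frac{2-r}{2\pi}.$$

For $r\le1$ we have $\Pi(r)>1$. This proves the tail bound.

The difference $Q(y)-\sqrt{2\pi}\,y_+$ has mean zero under the normal law. It is nonnegative for $y\le0$, and it changes sign at most once, from positive to negative. The single-crossing criterion for the convex order [24, Section 3.A] gives the last claim. □

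Under (A4), $\sqrt{N/n}\,W_N$ has the law of $W_n$. Apply (ii) with $h=F$ and $Z=W_n$, and write $Q_F$ for the corresponding function $Q$. For every $N$, every $u>0$ and every $q\ge1$,

$$P\Big(W_N(x)\le q\sqrt{n/N}\,\big(\mu_x+Q_F(u)\big)\ \text{ for all }x\in X\Big)\ge\Phi(qu).\tag{3}$$

Thus one quantile of a small problem controls the whole error process of a large one. The following program shows that nothing is lost in this step.

*Example 1.* Let $X=\{0,1\}$ and $f(x,\xi)=x\xi$, where $\tilde\xi$ is normal with mean $\pm\tau$ and variance $\sigma^2$. This is a two-decision version of [2, Example 1]. For either sign, the wrong decision has gap $\tau$, and (SP$_N$) selects it with probability $\bar\Phi(\tau\sqrt N/\sigma)$. With $\ell(y)=E(\nu-y)_+$, the bias is $b_n=(\sigma/\sqrt n)\,\ell(\tau\sqrt n/\sigma)$. □

**Theorem 1.** *Let $0<\alpha\le0.1$, $0<\tau\le4b$ and $n\ge1$. Let $y>0$ be the unique solution of $y/\ell(y)=\tau/b$, and put*

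$$N^*=nz_\alpha^2/y^2 .$$

*(i) Assume (A1)–(A4) and $b_n\le b$. If $N>N^*$, then with probability at least $1-\alpha$ every optimal solution of (SP$_N$) has gap less than $\tau$.*

*(ii) If $N<N^*$, there are two programs with the same $f$ and $X$, both satisfying (A1)–(A4) and $b_n=b$, with the following property. Every rule that selects a decision from $N$ i.i.d. scenarios, possibly at random, incurs a gap of at least $\tau$ with probability greater than $\alpha$ on one of them.*

*Proof.* (i) Put $p=\bar\Phi(y)$ and $u=E[\nu\mid\nu>y]=y+\ell(y)/p$. Both $y/\ell(y)$ and $u$ increase with $y$. At $y=0.65$ the first exceeds $4$ and the second is below $1.26$. Hence $u<1.26<z_\alpha$. By (1), Proposition 1(i) and Jensen's inequality,

$$b\ge E[Q_F(\nu);\ \nu>y]\ge p\,Q_F(u).$$

Apply (3) with $q=z_\alpha/u$. The number $\kappa=q\sqrt{n/N}$ satisfies $\kappa<y/u<1$. With probability at least $1-\alpha$ we have $W_N(x)\le\kappa(\mu_x+b/p)$ for all $x$. On this event, (2) gives

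$$\mu_{x_N^*}\le\frac{\kappa}{1-\kappa}\,\frac bp<\frac{y}{u-y}\,\frac bp=\frac{yb}{\ell(y)}=\tau .$$

(ii) Take the two programs of Example 1 with $\sigma=\tau\sqrt n/y$. Their bias is $\tau\ell(y)/y=b$. By the Neyman–Pearson lemma, the two error probabilities of any rule sum to at least $2\bar\Phi(y\sqrt{N/n})$. This exceeds $2\alpha$ when $N<N^*$. □

Since $\ell(0)=1/\sqrt{2\pi}$,

$$N^*\sim2\pi z_\alpha^2\,n\,(b/\tau)^2\qquad\text{as }\tau/b\to0.\tag{4}$$

The class in Theorem 1 contains programs of every dimension, convex or not, with any number of optimal solutions. Once the bias is given, none of these features increases the worst-case sample size.

## 4. Two procedures

The bias is unknown, but replications carry information about it. In this section $W^1,\dots,W^k$ and $z_n^{1*},\dots,z_n^{k*}$ denote the error processes and optimal values of $k$ independent batches of size $n$.

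### 4.1. Choosing the sample size

Let $V_k=\frac1k\sum_{j=1}^k(\nu_j)_+$, and define

$$p_k(c)=E\bar\Phi(cV_k),\qquad r_k(c)=\tfrac23E\big(2-\sqrt{2\pi}\,cV_k\big)_+ .$$

These quantities do not depend on the program. The pilot replications procedure (PRP) is as follows.

**PRP:**

*Input:* A tolerance $\tau>0$, a batch size $n$, a number of batches $k$, a candidate $\hat x\in X$, and a constant $c\ge1$ with $p_k(c)+r_k(c)\le\alpha$.

*Output:* A solution whose gap is less than $\tau$ at confidence level $1-\alpha$.

1. Solve (SP$_n$) on $k$ independent batches, and let $\bar G$ be the average of the $k$ values of $G_n(\hat x)$.
2. Let $N$ be the least integer greater than $c^2n(1+\bar G/\tau)^2$.
3. Draw $N$ new scenarios, solve (SP$_N$), and output $x_N^*$.

Step 1 is the computation already done in the MRP.

**Theorem 2.** *Assume (A1)–(A4). For every $\tau$, $n$, $k$, $c$ and $\hat x$, steps 1–3 satisfy*

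$$P(\mu_{x_N^*}\ge\tau)\le p_k(c)+r_k(c).$$

*For fixed $n$, $k$ and $c$, the supremum of the left side over such programs, candidates and tolerances is at least $p_k(c)$.*

*Proof.* Let $Z$ have the law of $W_n$. For $t>0$ and $w\in\mathcal C$ define

$$\theta_t(x)=\frac{t}{\max\{t,\mu_x\}},\qquad h_t(w)=\max_{x\in X}\theta_t(x)w(x),\qquad a_t=Eh_t(Z).$$

The function $h_t$ is nonnegative, convex and positively homogeneous, and it is nondecreasing in $t$. If $a_\tau=0$, then $Z=0$ and the claim follows from (2). Assume therefore that $a_\tau>0$, and put $T=\bar G+\tau$.

Suppose that $\mu_{x_N^*}\ge\tau$. Then (2) gives $h_\tau(W_N)\ge\tau$, and step 2 gives $h_\tau(\sqrt{N/n}\,W_N)>cT$. Conditionally on the pilot, $\sqrt{N/n}\,W_N$ has the law of $Z$. By Proposition 1(iii),

$$P(\mu_{x_N^*}\ge\tau)\le E\,\Pi(cT/a_\tau).\tag{5}$$

We next bound $T$ from below. Put $t=\tau+\mu_{\hat x}$ and

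$$\tilde h(w)=h_t(w)-w(\hat x).$$

This function is convex and positively homogeneous. It is nonnegative because $\theta_t(\hat x)=1$, and $E\tilde h(Z)=a_t\ge a_\tau$. Since $F\ge0$, for each $x$ we have

$$F(w)\ge\theta_t(x)\,(w(x)-\mu_x)\ge\theta_t(x)w(x)-t .$$

Hence $F\ge h_t-t$, and (1) yields

$$T=\frac1k\sum_{j=1}^k\big[F(W^j)-W^j(\hat x)+t\big]\ge\frac1k\sum_{j=1}^k\tilde h(W^j).\tag{6}$$

The function $\Pi$ is decreasing and convex. We may therefore apply the convex-order bound of Proposition 1(iii) to the independent summands in (6), one at a time, and obtain

$$E\,\Pi(cT/a_\tau)\le E\,\Pi\Big(\frac ck\sum_{j=1}^k\frac{\tilde h(W^j)}{a_t}\Big)\le E\,\Pi\big(\sqrt{2\pi}\,cV_k\big)=p_k(c)+r_k(c).$$

For the lower bound, take Example 1 with mean $+\tau$ and $\hat x=0$, and let $\tau\to0$ with $\sigma$ fixed. Then $\sqrt n\,\bar G/\sigma$ converges in distribution to $V_k$, so $\tau\sqrt N/\sigma$ converges in distribution to $cV_k$. The failure probability $E\bar\Phi(\tau\sqrt N/\sigma)$ tends to $p_k(c)$. □

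For fixed $c>2$, the term $r_k(c)$ is at most $\frac43P(V_k<\frac2cEV_k)$, which decays exponentially in $k$. Theorem 2 thus determines the worst-case failure probability up to an exponentially small term.

As $c\to\infty$, $p_k(c)+r_k(c)\to\frac{11}{6}2^{-k}$. An admissible $c$ therefore exists whenever $\frac{11}{6}2^{-k}<\alpha$, and in particular for $k=5$ and $\alpha=0.1$. As $k\to\infty$, the least admissible $c$ tends to $\sqrt{2\pi}z_\alpha$ and $\bar G$ tends to $b=b_n+\mu_{\hat x}$. For small $\tau/b$, the PRP then uses the minimax sample size (4) for this value of $b$.

### 4.2. Assessing a solution on its own sample

Suppose now that $N=kn$ scenarios are all that is available, with $k$ even. Let $M_k$ be the average of the $k/2$ largest among $\nu_1,\dots,\nu_k$. The same-sample procedure (SSP) is as follows.

**SSP:**

*Input:* $N=kn$ i.i.d. scenarios, and constants $0<u\le1$ and $q\ge5/4$ such that $\bar\Phi(qu)+P(M_k<u)\le\alpha$ and $\kappa:=q/\sqrt k\le1/2$.

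*Output:* Simultaneous $(1-\alpha)$-level upper bounds on all gaps.

1. Solve (SP$_N$) on the whole sample.
2. Split the sample into $k$ batches and solve (SP$_n$) on each.
3. Compute $\hat b=z_N^*-\frac1k\sum_jz_n^{j*}$ and output

$$U(x)=\frac{\bar f_N(x)-z_N^*+2\kappa\hat b}{1-\kappa}.$$

**Theorem 3.** *Assume (A1)–(A4). Then the SSP satisfies*

$$P\big(\mu_x\le U(x)\text{ for all }x\in X\big)\ge1-\alpha,\qquad EU(x_N^*)=\frac{2\kappa}{1-\kappa}(b_n-b_N).$$

*Every fixed $q>\sqrt{\pi/2}\,z_\alpha$ is admissible for all large $k$. If instead a fixed $q<\sqrt{\pi/2}\,z_\alpha$ is used, then for all large $k$ there is a program satisfying (A1)–(A4) with $P(\mu_{x_N^*}\le U(x_N^*))<1-\alpha$.*

*Proof.* Put $\bar F=\frac1k\sum_jF(W^j)$. By Proposition 1(i) we may write $F(W^j)=Q_F(\nu_j)$. Discard the smaller half of these nonnegative terms and apply Jensen's inequality to the rest. This gives $2\bar F\ge Q_F(M_k)$. Hence $2\bar F\ge Q_F(u)$ except with probability $P(M_k<u)$. Combining this with (3), we find that with probability at least $1-\alpha$,

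$$W_N(x)\le\kappa(\mu_x+2\bar F)\quad\text{for all }x\in X.\tag{7}$$

The terms involving $x^*$ cancel in the difference $\bar F-F(W_N)$, which equals $\hat b$. By (1) and (7),

$$(1-\kappa)\mu_x\le\mu_x-W_N(x)+2\kappa\bar F=G_N(x)+2\kappa\hat b-(1-2\kappa)F(W_N)\le(1-\kappa)U(x).\tag{8}$$

This proves the coverage claim. The formula for $EU(x_N^*)$ follows from $E\hat b=b_n-b_N$.

Since $M_k\to\sqrt{2/\pi}$ in probability, any $q>\sqrt{\pi/2}\,z_\alpha$ is eventually admissible with $u=z/q$, for $z$ slightly above $z_\alpha$.

For a smaller $q$, choose $z$ with $q\sqrt{2/\pi}<z<z_\alpha$, and take Example 1 with $\tau=z\sigma/\sqrt N$. As $k\to\infty$, $\sqrt n\,\hat b/\sigma\to1/\sqrt{2\pi}$ in probability. Hence $\sqrt N\,U(x_N^*)/\sigma\to q\sqrt{2/\pi}<z$. But $\mu_{x_N^*}=z\sigma/\sqrt N$ with probability $\bar\Phi(z)>\alpha$. □

With the best choice of $q$,

$$EU(x_N^*)\le\frac{\sqrt{2\pi}\,z_\alpha+o(1)}{\sqrt k}\,b_n ,$$

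where the $o(1)$ term depends only on $k$ and $\alpha$. The MRP with the same batches has expected width at least $b_n$, and it needs a candidate obtained from other data.

## 5. Non-normal errors

We now replace (A4) by the following assumption.

(A5) There are $\varepsilon\ge0$ and a finite set $X_0\subseteq X$, containing $x^*$ and the candidate $\hat x$ if there is one, such that each $x\in X$ has a point $x'\in X_0$ with $|f(x,\xi)-f(x',\xi)|\le\varepsilon$ for all $\xi$.

For finite $X$ we may take $X_0=X$ and $\varepsilon=0$. The procedures do not use $X_0$ or $\varepsilon$. Let $\sigma_x^2=\operatorname{var}g(x,\tilde\xi)$ and define

$$s_x=\frac{\sigma_x}{\sqrt n}+\mu_x+\varepsilon,\qquad H=\max_{x\in X_0}\frac{|g(x,\tilde\xi)|}{\sqrt n\,s_x},$$

with $0/0=0$. For any $B>0$ put

$$\Delta=\log(e|X_0|)\Big(\frac B{\sqrt n}+E[H^2;\ H>B]\Big).$$

Below, $C$ denotes an absolute constant whose value may change from line to line.

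**Theorem 4.** *Assume (A1)–(A3) and (A5).*

*(i) The PRP satisfies $P(\mu_{x_N^*}\ge\tau)\le\alpha+C\big(c\Delta^{1/8}+\varepsilon/\tau\big)$.*

*(ii) The SSP satisfies $P\big(\mu_x\le U(x)+6\varepsilon\text{ for all }x\in X\big)\ge1-\alpha-C\Delta^{1/10}/u$.*

The proof rests on a comparison with a slightly rescaled normal vector. We use the smooth maximum and the interpolation of Chernozhukov, Chetverikov and Kato [7]; see [8] for recent sharp approximations without rescaling. In our setting, rescaling absorbs the largest error term. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

**Lemma 1.** *Let $Y,Y_1,\dots,Y_m$ be i.i.d. centered vectors in $\mathbb R^J$ whose coordinates have variance at most one. Let $S=m^{-1/2}\sum_iY_i$, and let $\Gamma$ be centered normal with the same covariance. Suppose that $B>0$, $0<\delta\le1/4$ and*

$$\log(eJ)\big(B/\sqrt m+E[\|Y\|^2;\ \|Y\|>B]\big)\le\delta^4 .$$

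*Then for every vector $a\ge0$,*

$$P(S\le a)\le P\big(\Gamma\le(1+\delta)a+3\delta\big)+C\delta,$$

*and the same inequality holds with $S$ and $\Gamma$ interchanged.*

*Proof.* Put $\beta=\log(eJ)/\delta$ and $L(v)=\beta^{-1}\log\sum_ie^{\beta(v_i-a_i)}$. The gradient $\pi_v=\nabla L(v)$ is a probability vector, and $0\le L(v)-\max_i(v_i-a_i)\le\delta$. Choose a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$, with $|\chi^{(l)}|\le C\delta^{-l}$ for $l\le3$. Then $\Psi=\chi\circ L$ equals $0$ when $v\le a$, and it equals $1$ unless $v\le a+2\delta$. Its Hessian form is

$$\Omega(v,y)=y^\top\nabla^2\Psi(v)\,y=\chi''(L(v))\,(\pi_v\cdot y)^2+\beta\chi'(L(v))\operatorname{var}_{\pi_v}(y).$$

In particular, $|\Omega(v,y)|\le C\delta^{-2}\log(eJ)\|y\|^2$.

Let $r=B/\sqrt m$ and $\gamma=e^{2\beta r}$. Then $r\le\delta^4$, $\beta r\le\delta^3$ and $\gamma\le1+\delta$. Suppose that $v'$ and $v''$ are within distance $r$ of $v$. Then $|L(v')-L(v'')|\le2r$, and each coordinate of $\pi_{v'}$ and $\pi_{v''}$ is within a factor $\gamma$ of the same coordinate of $\pi_v$. Since $\operatorname{var}_\pi(y)=\min_\zeta\sum_i\pi_i(y_i-\zeta)^2$, it follows that

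$$\operatorname{var}_{\pi_{v'}}(y)\le\gamma^2\operatorname{var}_{\pi_{v''}}(y).$$

Use this together with $\chi'\ge0$, and bound the changes in $\chi'$, $\chi''$ and $(\pi\cdot y)^2$ directly. We obtain

$$\Omega(v',y)-\gamma^2\Omega(v'',y)\le C\big(r\delta^{-3}+\beta r\delta^{-2}\big)\sum_i\pi_{v,i}\,y_i^2\le C\delta\sum_i\pi_{v,i}\,y_i^2.\tag{9}$$

Take $\Gamma$ independent of $Y,Y_1,\dots,Y_m$. For $\lambda\in\{\gamma,1/\gamma\}$ and $0<t<1$ put

$$I_t=\sqrt t\,S+\lambda\sqrt{1-t}\,\Gamma,\qquad I=I_t-\sqrt{t/m}\,Y_1 .$$

The vector $I$ is independent of $(Y_1,Y)$. Apply Taylor's formula to the part of the derivative involving $S$. Apply normal integration by parts to the part involving $\Gamma$, and then exchange $Y_1$ and $Y$ in that part. This gives

$$2\frac{d}{dt}E\Psi(I_t)=\int_0^1E\Big[\Omega\big(I+s\sqrt{t/m}\,Y_1,\,Y_1\big)-\lambda^2\,\Omega\big(I+\sqrt{t/m}\,Y,\,Y_1\big)\Big]ds .$$

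On the event $\max\{\|Y_1\|,\|Y\|\}\le B$ we use (9) with $v=I$. By independence, $E\sum_i\pi_{I,i}Y_{1,i}^2\le1$. The complementary event contributes at most $C\delta^2$ in absolute value, because

$$E[\|Y_1\|^2;\ \|Y\|>B]\le E[\|Y\|^2;\ \|Y\|>B].$$

Thus the derivative is at most $C\delta$ when $\lambda=\gamma$. Interchanging the two points in (9) shows that it is at least $-C\delta$ when $\lambda=1/\gamma$. After integrating over $t$,

$$P(\gamma\Gamma\le a)\le P(S\le a+2\delta)+C\delta,\qquad P(S\le a)\le P\big(\Gamma\le\gamma(a+2\delta)\big)+C\delta .$$

Replace $a$ by $\gamma a$ in the first inequality, and use $\gamma\le1+\delta$ and $2\gamma\delta\le3\delta$. □

*Proof of Theorem 4.* Put $\delta=\Delta^{1/4}$. In each part we may assume that the error term, without its factor $C$, is below a small absolute constant. All processes and the functions $F$, $h_t$ and $\tilde h$ are now restricted to $X_0$. This can only decrease $F$. Let $Z$ be centered normal with the covariance of $W_n$. Lemma 1 applies, for every $m\ge n$, to any centered vector with $\|Y\|\le H$ and coordinate variances at most one.

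*Part (i).* We use the notation of the proof of Theorem 2. For $t\ge\tau$ put $\bar s_t=\sqrt{2\pi}\,a_t+2t$. Since $a_t\ge E(\theta_t(x)Z(x))_+$ and $\varepsilon\le\tau$, we have

$$\theta_t(x)\sigma_x/\sqrt n\le\sqrt{2\pi}\,a_t,\qquad\theta_t(x)s_x\le\bar s_t\qquad(x\in X_0).\tag{10}$$

Suppose that $x=x_N^*$ has $\mu_x\ge\tau$, and take $x'$ from (A5). By (2), $W_N(x')\ge\mu_x-2\varepsilon$. Also $\max\{\tau,\mu_{x'}\}\le\mu_x+\varepsilon$. Therefore $h_\tau(W_N)\ge\tau-3\varepsilon$, and so

$$h_\tau\big(\sqrt{N/n}\,W_N\big)>cT(1-3\varepsilon/\tau).$$

If $a_\tau=0$ this event has probability zero, so assume $a_\tau>0$.

Condition on the pilot and apply Lemma 1 with $m=N$ to the coordinates $\theta_\tau(x)g(x,\tilde\xi)/(\sqrt n\,\bar s_\tau)$. By Proposition 1(iii), the conditional probability of the last event is at most $\Pi(\rho_+/a_\tau)+C\delta$, where

$$\rho=\frac{cT(1-3\varepsilon/\tau)-3\delta\bar s_\tau}{1+\delta}\ge cT\Big(1-\frac{3\varepsilon}\tau-7\delta\Big)-8\delta a_\tau .$$

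Here we used $cT\ge\tau$. Since $\Pi$ is Lipschitz and $r|\Pi'(r)|$ is bounded, we obtain the following counterpart of (5), with $t=\tau+\mu_{\hat x}$:

$$P(\mu_{x_N^*}\ge\tau)\le E\,\Pi(cT/a_t)+C(\delta+\varepsilon/\tau).\tag{11}$$

Next apply Lemma 1 with $m=n$ to the coordinates

$$\frac{\theta_t(x)g(x,\tilde\xi)-g(\hat x,\tilde\xi)}{2\sqrt n\,\bar s_t},$$

which is permitted by (10). The variables $T_j=(1+\delta)\tilde h(W^j)+6\delta\bar s_t$ then satisfy $P(T_j\le r)\le P(\tilde h(Z)\le r)+C\delta$ for all $r$. Couple them through their quantiles with independent copies $R_j$ of $\tilde h(Z)$. Proposition 1(iii) gives $ER_j^2\le\pi a_t^2$, and hence

$$E(R_j-T_j)_+\le\int_0^\infty\min\{C\delta,\ \pi a_t^2/r^2\}\,dr\le C\sqrt\delta\,a_t .$$

The lower bound (6) remains valid. Because $F\ge0$, we also have $T\ge t-\frac1k\sum_jW^j(\hat x)$, and by (10) the average here has mean absolute value at most $\sqrt{2\pi}\,a_t$. Multiply the first bound on $T$ by $1+\delta$ and the second by $12\delta$, and add. The term $12\delta t$ matches the one in $6\delta\bar s_t$, and we get

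$$(1+13\delta)\,T\ge\frac1k\sum_{j=1}^kR_j-D,\qquad D\ge0,\quad ED\le C\sqrt\delta\,a_t .$$

Using the properties of $\Pi$ again, followed by the convex-order step of Theorem 2,

$$E\,\Pi(cT/a_t)\le E\,\Pi\Big(\frac ck\sum_j\frac{R_j}{a_t}\Big)+Cc\sqrt\delta\le\alpha+Cc\sqrt\delta .$$

Together with (11), this proves (i).

*Part (ii).* Put $\omega=\delta^{2/5}=\Delta^{1/10}$, $u'=u-\omega$ and $\lambda=1+16\delta/u$. We may assume that $u'\ge u/2$ and $\lambda^2\le5/4$. Let $Q$ be the function of Proposition 1 for $F(Z/\lambda)$, and let $t=\max\{Q(u'),\varepsilon\}$. Then $P(Z\le\lambda(\mu+t))\ge\Phi(u')$. Looking at a single coordinate gives $\sigma_x/\sqrt n\le\lambda(\mu_x+t)/u'$, and therefore

$$3\delta s_x\le(15\delta/u)(\mu_x+t).\tag{12}$$

We apply Lemma 1 to the coordinates $g(x,\tilde\xi)/(\sqrt n\,s_x)$. Coordinates with $s_x=0$ vanish almost surely and can be omitted.

Proposition 1(ii), with multiplier $q/\lambda^2\ge1$, gives $P(Z\le(q/\lambda)(\mu+t))\ge\Phi(qu'/\lambda^2)$. Moreover, $(1+\delta)q/\lambda+15\delta/u\le q$. By (12) and Lemma 1 with $m=N$,

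$$P\big(W_N\le\kappa(\mu+t)\text{ on }X_0\big)\ge\Phi(qu'/\lambda^2)-C\delta\ge\Phi(qu)-C\omega/u.\tag{13}$$

The last step uses the boundedness of $y\Phi'(y)$.

We claim that

$$P(t>2\bar F+\varepsilon)\le P(M_k<u)+C\omega.\tag{14}$$

It suffices to consider the case $t=Q(u')$. Put $\vartheta=(1+\delta)/\lambda$ and $\eta=C\delta$. By (12) and Lemma 1 with $m=n$, for every $r$,

$$P(F(W_n)\le r)\le P\big(F(Z/\lambda)\le\vartheta r+(1-\vartheta)t\big)+\eta=P(\psi(\nu)\le r)+\eta ,$$

where $\psi=t+(Q-t)/\vartheta$. The function $\psi$ is convex and nondecreasing, and $\psi(u')=t$.

Represent $F(W^j)$ as its quantile at level $\Phi(\nu_j)$. Call $j$ regular if $\Phi(\nu_j)\ge2\eta$, and in that case put $\nu_j'=\Phi^{-1}(\Phi(\nu_j)-\eta)$. The last display implies $F(W^j)\ge\psi(\nu_j')$ for regular $j$. By Markov's inequality, at least half of the indices are regular, except with probability $4\eta$. When they are, Jensen's inequality gives

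$$2\bar F\ge\psi(M_k-D'),\qquad D'=\frac2k\sum_{j\text{ regular}}(\nu_j-\nu_j').$$

By Hölder's inequality,

$$ED'=2\int_{1-\eta}^1\Phi^{-1}(v)\,dv-2\int_\eta^{2\eta}\Phi^{-1}(v)\,dv\le C\eta^{4/5}\le C\omega^2 .$$

So $P(D'>\omega)\le C\omega$. If $M_k\ge u$ and $D'\le\omega$, then $2\bar F\ge\psi(u')=t$. This proves (14).

Now let $\bar F$ refer again to all of $X$. By (13), (14) and (A5), with probability at least $1-\alpha-C\omega/u$,

$$W_N(x)\le\kappa(\mu_x+2\bar F+2\varepsilon)+2\varepsilon\le\kappa(\mu_x+2\bar F)+3\varepsilon\quad\text{for all }x\in X.$$

The calculation (8) then gives $\mu_x\le U(x)+3\varepsilon/(1-\kappa)\le U(x)+6\varepsilon$. □

## 6. Further analysis and guidelines

### 6.1. When the error terms vanish

Let $X$ be a fixed finite set and take $\varepsilon=0$. Then $H$ is at most the largest standardized cost difference over pairs of decisions, which is square integrable by (A2). Taking $B=n^{1/4}$ shows that $\Delta\to0$. The convergence is uniform over all deterministic changes to the costs, so it covers the near ties of [2, Example 3]. If $H\le B$, then $\Delta=B\log(e|X|)/\sqrt n$. For bounded $B$ this allows $o(\sqrt n)$ binary variables.

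Now let $f(\cdot,\xi)$ be $K$-Lipschitz for every $\xi$, and let $X$ have diameter $R$. This covers two-stage linear programs with finite recourse costs in which only the right-hand side is random. For $\varepsilon>0$ we can take $|X_0|\le1+(1+2KR/\varepsilon)^d$ and $B=2KR/(\sqrt n\,\varepsilon)$. Then

$$\Delta=\frac{2KR\log(e|X_0|)}{n\varepsilon}.$$

So $\Delta\to0$ whenever $\varepsilon$ is of larger order than $KRd\log n/n$. If, in addition, $\sigma_x$ is at least a constant times the distance from $x$ to $x^*$, then $H$ is bounded. For a fixed program of this kind, $\varepsilon$ may be any negative power of $n$.

The next example shows that the condition $\log|X|=o(\sqrt n)$ is sharp for both procedures.

*Example 2.* Fix $k$, $c$ and a large number $A$. For large $n$ let $\tau=A/\sqrt n$ and $X=\{0,1,\dots,J\}$. Put $f(0,\tilde\xi)=0$, and for $x\ge1$ put

$$f(x,\tilde\xi)=\zeta+\iota_x-\tau .$$

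Here $\zeta$ is a fair random sign, the $\iota_x$ are Bernoulli variables with mean $2\tau$, and all are independent. Each $x\ge1$ has gap $\tau$, and $H\le2$. Let $m=n\max\{k,10c^2\}$ and $J=\lceil n(1-2\tau)^{-m}\rceil$, so that $\log|X|=O(\sqrt n)$. In a sample of size at most $m$, some $\iota_x$ is zero throughout, except with probability $e^{-n}$.

By Chebyshev's inequality, all $k$ batch means of $\zeta$ lie in $(-\tau,\tau)$ with probability at least $1-k/A^2$. In the SSP, a decision whose $\iota_x$ is zero throughout is then optimal in every batch. Thus $U(x_N^*)=0$, although $\mu_{x_N^*}=\tau$.

In the PRP with $\hat x=0$, the same event gives $\bar G\le2\tau$, and hence $N\le m$. The last step then selects some $x\ge1$, except with conditional probability $1/A^2+e^{-n}$. Both procedures therefore fail with probability at least $1-(k+1)/A^2-e^{-n}$. □

### 6.2. Inexact solutions

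As in the approach of [2, Section 6.1], lower bounds can replace exact optimal values. In the PRP this only increases $\bar G$, and the proofs use only lower bounds on $\bar G$. In the SSP,

$$(1-\kappa)U(x)=\bar f_N(x)-(1-2\kappa)z_N^*-\frac{2\kappa}k\sum_jz_n^{j*},$$

so lower bounds on the optimal values only increase $U$.

The last problem in the PRP may also be solved inexactly. For $0\le\epsilon'<\tau$, multiply the threshold in step 2 by $(1-\epsilon'/\tau)^{-2}$. An $\epsilon'$-optimal solution with gap at least $\tau$ forces $h_\tau(W_N)\ge\tau-\epsilon'$. The bound of Theorem 2 therefore holds for all $\epsilon'$-optimal solutions.

### 6.3. Guidelines and limitations

The constants in both procedures involve only standard normal variables and can be tabulated once. The following values, for $\alpha=0.1$, come from Edgeworth and normal approximations and are meant as a guide. In the PRP, $k=30$ gives $c\approx3.6$, against the limit $3.21$. An ordinary MRP run thus leads to the rule $N\approx13\,n(1+\bar G/\tau)^2$. The SSP needs roughly 50 batches. Its factor $2\kappa/(1-\kappa)$ is about $0.7$ for $k=100$ and about $0.13$ for $k=1000$.

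Our optimality statements are worst-case statements. When the bias decays faster than $n^{-1/2}$, as it typically does in smooth problems, extrapolation from a small $n$ is conservative. A poor candidate also inflates the sample size chosen by the PRP. On particular instances, other methods can outperform sample average approximation [12]. Finally, we have not optimized the exponents or evaluated the constant in Theorem 4, and we report no computational experiments.

## 7. Conclusions

For programs with normal cost differences, a bound on the bias at one sample size determines the exact worst-case number of scenarios for $\alpha\le0.1$ and $\tau\le4b$. The least favorable program has two decisions, whatever feasible sets are allowed. As a result, ordinary replications can choose the size of a single large solve. They can also certify a solution on its own sample, with an expected width of order $b_n/\sqrt k$. Both procedures remain approximately valid for non-normal errors under the conditions of Theorem 4. It remains open whether the term $r_k(c)$ can be removed from Theorem 2, and whether the same-sample constant can be made equally close to optimal for small $k$.

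## References

1. Bartlett, P.L., Bousquet, O., Mendelson, S.: Local Rademacher complexities. Ann. Stat. **33**, 1497–1537 (2005)
2. Bayraksan, G., Morton, D.P.: Assessing solution quality in stochastic programs. Math. Program. **108**, 495–514 (2006)
3. Bayraksan, G., Morton, D.P.: A sequential sampling procedure for stochastic programming. Oper. Res. **59**, 898–913 (2011)
4. Bayraksan, G., Pierre-Louis, P.: Fixed-width sequential stopping rules for a class of stochastic programs. SIAM J. Optim. **22**, 1518–1548 (2012)
5. Bechhofer, R.E.: A single-sample multiple decision procedure for ranking means of normal populations with known variances. Ann. Math. Stat. **25**, 16–39 (1954)
6. Bogachev, V.I.: Gaussian Measures. American Mathematical Society, Providence, 1998
7. Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Stat. **41**, 2786–2819 (2013)
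8. Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y.: Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474 (2026)
9. Duchi, J.C., Glynn, P.W., Namkoong, H.: Statistics of robust optimization: a generalized empirical likelihood approach. Math. Oper. Res. **46**, 946–969 (2021)
10. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
11. Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. Optim. Methods Softw. **32**, 1033–1058 (2017)
12. Jiang, L., Pananjady, A.: Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657 (2026)
13. Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T.: The sample average approximation method for stochastic discrete optimization. SIAM J. Optim. **12**, 479–502 (2001)
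14. Koltchinskii, V.: Local Rademacher complexities and oracle inequalities in risk minimization. Ann. Stat. **34**, 2593–2656 (2006)
15. Kwapień, S.: A remark on the median and the expectation of convex functions of Gaussian vectors. In: Probability in Banach Spaces 9, Birkhäuser, Boston, 1994, pp. 271–272
16. Lam, H., Qian, H.: Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905 (2018)
17. Landau, H.J., Shepp, L.A.: On the supremum of a Gaussian process. Sankhyā A **32**, 369–378 (1970)
18. Latała, R., Oleszkiewicz, K.: Gaussian measures of dilatations of convex symmetric sets. Ann. Probab. **27**, 1922–1938 (1999)
19. Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. In: Proceedings of the 28th Conference on Learning Theory, 2015
20. Mak, W.K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
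21. Norkin, V.I., Pflug, G.Ch., Ruszczyński, A.: A branch and bound method for stochastic global optimization. Math. Program. **83**, 425–450 (1998)
22. Rinott, Y.: On two-stage selection procedures and related probability-inequalities. Commun. Stat. Theory Methods **7**, 799–811 (1978)
23. RoyChowdhury, A., Lam, H.: Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243 (2026)
24. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer, New York, 2007
25. Stein, C.: A two-sample test for a linear hypothesis whose power is independent of the variance. Ann. Math. Stat. **16**, 243–258 (1945)
26. Takatsu, K., Kuchibhotla, A.K.: Honest inference for stochastic optimization. arXiv:2501.07772 (2025)
27. Zrnic, T., Fithian, W.: A flexible defense against the winner's curse. arXiv:2411.18569 (2024)
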